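# Randomness, adaptivity and the sample complexity of continuous Distributed Constraint Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the worst-case number of utility evaluations (samples) needed to solve a continuous Distributed Constraint Optimization Problem (DCOP). There are $n$ agents with one variable in $[0,1]$ each. The objective is a sum of $m$ utility functions of fixed arity $r\ge2$, whose known Lipschitz constants sum to one. The target is a small expected regret $\delta$, and computation is not counted.

For the least favourable Lipschitz constants, we prove matching upper and lower bounds on every constraint graph, up to powers of $\log(1/\delta)$. Deterministic solvers need $m\delta^{-r}$ samples, as many as equidistant discretization. Randomized non-adaptive solvers need $n\delta^{-r}$. For $r=2$, randomized adaptive solvers need $\nu\delta^{-2}+\sum_v\min\{\sqrt{d_v}/\delta,\delta^{-2}\}$, where $\nu$ is the matching number and $d_v$ are the degrees.

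Two further results concern equal Lipschitz constants. On a simple $D$-regular graph, adaptivity saves at most a factor $(n/D)^\gamma$, up to logarithms, for any fixed $\gamma>0$. On regular, sufficiently spread hypergraphs with $r\ge3$, it lowers the complexity from $n\delta^{-r}$ to $n\delta^{-2}$.

## 1. Introduction

In applications such as sensor coordination, agents choose real values in order to maximize a sum of local utilities. Evaluating one utility may require a simulation or an image analysis, so the number of evaluations can dominate the cost of a solver.

The usual approach is to tabulate each utility function on an equidistant grid. Fransman, Sijs, Dol, Theunissen, and De Schutter (2020) proposed to select the samples adaptively instead. They gave a convergence analysis of their solver, D-Bay, for Lipschitz utility functions, and found in simulations that it needs fewer samples than a grid. Their work leaves two questions open. How many samples does a continuous DCOP require? When can a solver be guaranteed to beat the grid?

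For a single Lipschitz function, neither adaptivity nor randomness improves the worst-case order of the grid (Nemirovsky & Yudin, 1983; Novak, 1988). We show that the answer changes when many utility functions share variables. Table 1 lists the results in the model of Section 3. A tilde hides powers of $\log(1/\delta)$, but no dependence on the size of the network.

| Solver | Constraint graph | Lipschitz constants | Samples |
|---|---|---|---|
| deterministic | any, $r\ge2$ | equal or least favourable | $\Theta(m\delta^{-r})$ |
| randomized, non-adaptive | any, $r\ge2$ | least favourable | $\tilde\Theta(n\delta^{-r})$ |
| randomized, adaptive | any, $r=2$ | least favourable | $\tilde\Theta\big(\nu\delta^{-2}+\sum_v\min\{\sqrt{d_v}/\delta,\delta^{-2}\}\big)$ |
| randomized, adaptive | simple, $D$-regular, $r=2$ | equal | $\tilde\Omega(n(D/n)^\gamma\delta^{-2})$ and $\tilde O(n\delta^{-2})$ |
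| randomized, adaptive | regular, $\delta^{-r-4}$-spread, $r\ge3$ | equal | $\tilde\Theta(n\delta^{-2})$ |

*Table 1: Worst-case number of samples for a small regret $\delta$. The exponent $\gamma\in(0,1)$ is arbitrary but fixed.*

The contributions fall into three groups. Firstly, randomness removes the dependence on the number of utility functions, which no deterministic solver can do (Theorem 1). Secondly, for binary utility functions, the value of adaptivity is determined on every graph (Theorem 2), and it is shown to be small on regular graphs even with equal constants (Theorem 3). Lastly, on regular and well-spread networks, adaptivity removes the arity from the exponent (Theorem 4).

Section 2 reviews related work, and Section 3 defines the model. Section 4 introduces the estimator on which the solvers of Section 5 are built. The theorems are proved in Section 6, and Section 7 concludes.

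## 2. DCOP solvers and sample bounds

Three lines of work are relevant.

**Continuous DCOP solvers.** Besides D-Bay, there are continuous versions of max-sum (Stranders, Farinelli, Rogers, & Jennings, 2009) and of the dynamic programming solver DPOP (Petcu & Faltings, 2005; Hoang, Yeoh, Yokoo, & Rabinovich, 2020). We know of no earlier minimax sample bounds for this setting. The instance-dependent bounds of Bachoc, Cesari, and Gerchinovitz (2021) and Zhao (2026) concern the certified optimization of one function.

**Sublinear algorithms for discrete problems.** It is a standard observation that $\tilde O(n\delta^{-2})$ random constraints approximate the objective uniformly. Combined with a grid, this gives $\tilde O(n\delta^{-r-2})$ samples. Random subsets of variables were studied by Goldreich, Goldwasser, and Ron (1998), Alon, Fernandez de la Vega, Kannan, and Karpinski (2003), and Barak, Hardt, Holenstein, and Steurer (2011). Bernasconi et al. (2026) treat large arity.

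Mathieu and Schudy (2008) extend a solution on such a subset greedily, in random order. Yaroslavtsev (2014) thereby solves dense problems with $k$ values per variable in time $O(nk^4\delta^{-2})+2^{O(\log k/\delta^2)}$, and proves an $\Omega(n\delta^{-2})$ lower bound for Max-Cut. On a grid with $k\approx1/\delta$, the first term is $n\delta^{-6}$. Theorem 4 uses the same greedy idea, reaches the optimal exponent 2, and also covers sparse networks.

Adaptive query lower bounds are known for planted subgraphs (Rácz & Schiffer, 2020; Huleihel, Mazumdar, & Pal, 2021) and for testing Max-Cut (He, 2026). Theorem 3 requires one for large domains on an arbitrary regular graph.

**Multilevel Monte Carlo.** Our estimator uses the multilevel idea of Heinrich and Sindambiwe (1999) and Giles (2008). Giles and Goda (2019) apply it to expectations of maxima. Heinrich (2024) separates adaptive from non-adaptive randomized algorithms for mean computation.

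## 3. Distributed Constraint Optimization Problems

A problem consists of the following elements.

- $V$ is a set of $n$ agents. Agent $v$ controls $x_v\in[0,1]$.
- $E$ is a family of $m$ scopes, each a set of $r\ge2$ agents. Scopes may repeat. Agent $v$ lies in $d_v\ge1$ scopes. The constraint graph (a hypergraph if $r\geq3$) is $G=(V,E)$.
- Each $e\in E$ has a utility function $f_e:[0,1]^e\to\mathbb R$ with $|f_e(x)-f_e(x')|\le L_e\|x-x'\|_\infty$. The constants $L_e\ge0$ are normalized by $\sum_eL_e=1$.
- The objective is $F=\sum_ef_e$. The regret of an assignment $\hat x$ is $\max F-F(\hat x)$.

A solver knows $G$ and $(L_e)$. A *sample* is the exact value of one $f_e$ at one point. A solver is *non-adaptive* if it chooses all sample points before seeing any value.

**Definition 1.** For given $G$ and $(L_e)$, consider the solvers whose expected regret is at most $\delta$ on every problem. The sample complexity is the infimum of their worst-case expected numbers of samples. Its supremum over $(L_e)$ is denoted by $N_{\det}$, $N_{\rm non}$ and $N_{\rm ad}$ for deterministic, randomized non-adaptive, and arbitrary randomized solvers, respectively. Its values for $L_e=1/m$ are denoted by $N^=_{\det}$, $N^=_{\rm non}$ and $N^=_{\rm ad}$.

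Computation and communication are free, so the lower bounds also apply to centralized solvers.

**Definition 2.** A $D$-regular $G$ is *$K$-spread* if, for every agent $v$ and every nonempty $T\subseteq V\setminus\{v\}$, at most $DK^{-|T|}$ scopes contain $T\cup\{v\}$.

The complete hypergraph is $(n-1)/(r-1)$-spread. A $D$-regular hypergraph in which any two scopes share at most one agent is $D^{1/(r-1)}$-spread.

Throughout, $\delta$ is below a constant that depends only on $r$, and $\beta=\ln(1/\delta)$. The positive constants $c,C$ depend at most on $r$.

We use the subgaussian norm $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$ and the following standard facts (Vershynin, 2018, Chapter 2; Boucheron, Lugosi, & Massart, 2013, Chapter 2).

- **(F1)** We have $c\,\mathbb E|X|\le\|X\|_{\psi_2}\le C\|X\|_\infty$ and $\|\max_{i\le p}|X_i|\|_{\psi_2}\le C\sqrt{\ln 2p}\,\max_i\|X_i\|_{\psi_2}$. For independent variables, $\|\sum_i(X_i-\mathbb EX_i)\|_{\psi_2}^2\le C\sum_i\|X_i\|_{\psi_2}^2$.
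- **(F2)** The maximum of $p$ centered sums, each of $m$ independent Bernoulli variables, has expectation at most $\sqrt{m\ln p/2}$.
- **(F3)** Let $\zeta_v$ be independent and centered, and let $\mathcal B$ be a finite set of vectors with $|b_v|\le c_v$. By symmetrization and Hoeffding's lemma, $\mathbb E\max_{b\in\mathcal B}\sum_v\zeta_vb_v\le2\big(\ln|\mathcal B|\sum_vc_v^2\,\mathbb E\zeta_v^2\big)^{1/2}$.

## 4. Sample selection for continuous DCOPs

The coarse shape of a utility function is cheap to sample. Its fine detail is expensive, but has small amplitude. We therefore sample many functions coarsely and few functions finely.

Fix an integer $J\ge1$, and let $k=2^J$ and $\Gamma=\{0,1/k,\dots,1-1/k\}$. For a vector $x$ with coordinates in $\Gamma$, let $\pi_\ell x$ round each coordinate down to a multiple of $2^{-\ell}$. Then $\pi_0x=0$, $\pi_Jx=x$ and $\|\pi_\ell x-\pi_{\ell-1}x\|_\infty\le2^{-\ell}$.

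Let $B$ be a family of $d$ utility functions. Some variables may be fixed, so that each function has at most $r'$ free variables. As a function of the free variables, put
$$f_B(x)=\sum_{e\in B}\big(f_e(x)-f_e(0)\big),\qquad W_B=\sum_{e\in B}L_e .$$
Functions with $L_e=0$ are constant and are discarded.

**Definition 3.** Let $1\le j\le J$, and let $M\ge1$ be an integer. For each $\ell=1,\dots,j$, draw $M_\ell=M4^{j-\ell}$ functions from $B$ independently, with probabilities $L_e/W_B$. The *multilevel estimator* is
$$\hat f_{B,j}(x)=\sum_{\ell=1}^j\frac{W_B}{M_\ell}\sum_{e\text{ drawn at level }\ell}\frac{f_e(\pi_\ell x)-f_e(\pi_{\ell-1}x)}{L_e}.$$
If $B$ has at most $p$ free variables in total, the procedure $\mathrm{ML}(B)$ takes $j=J$ and $M=pJ^2$, and returns a maximizer of $\hat f_{B,J}$ over $\Gamma^p$.

**Lemma 1.**

(a) $\mathbb E\hat f_{B,j}(x)=f_B(\pi_jx)$ and $\|\hat f_{B,j}(x)-f_B(\pi_jx)\|_{\psi_2}\le CW_B2^{-j}\sqrt{j/M}$.

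(b) The whole function $\hat f_{B,j}$ is determined by non-adaptive samples. Their number is at most $jM2^{r'j}$ if $r'\ge2$, and at most $\min\{M4^j,\,j\sqrt{Md}\,2^j\}$ if $r'=1$.

(c) The expected regret of $\mathrm{ML}(B)$ for maximizing $f_B$ over $[0,1]^p$ is at most $CW_B/k$.

*Proof.* (a) The expectations telescope. Level $\ell$ consists of $M_\ell$ independent terms bounded by $W_B2^{-\ell}/M_\ell$. By (F1), each level contributes at most $CW_B^24^{-j}/M$ to the squared norm.

(b) A function drawn at level $\ell$ is needed at $2^{r'\ell}$ grid points, so the total is at most $\sum_\ell\min\{M_\ell,d\}2^{r'\ell}$. Bound the minimum by $M_\ell$ or by $\sqrt{M_\ell d}$.

(c) By (a) and (F1), the expected maximum of $|\hat f_{B,J}-f_B|$ over the $2^{pJ}$ points of $\Gamma^p$ is at most $CW_B/k$. The regret is at most twice this maximum plus the rounding error $W_B/k$. ∎

## 5. The multilevel solvers

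The non-adaptive solver is $\mathrm{ML}(E)$. Its estimator is a discrete DCOP on a subgraph of $G$, so a complete solver such as DPOP can maximize it. The two adaptive solvers are described next. Each contains a maximization step that may take exponential time.

**The cover solver ($r=2$)** has three phases.

**(1) Allocation of utility functions.** Let $A$ be the set of endpoints of a maximal matching, so $|A|\le2\nu$. The other agents, called followers, share no utility function with each other. Partition $E$ into blocks: one for each follower, containing its functions, and one containing the functions inside $A$. For $x\in\Gamma^A$, define
$$\varphi_B(x)=\max_{y\in\Gamma}f_B(x,y),\qquad\hat\varphi_{B,j}(x)=\max_{y\in\Gamma}\hat f_{B,j}(x,y),\qquad\hat\varphi_{B,0}=0 .$$
Here $y$ is the variable of the follower, if the block has one, and the estimator uses $M=1$.

**(2) Assignment of the cover.** For $j=1,\dots,J$, draw $N_j=|A|J^24^{J-j}$ blocks independently with probabilities $W_B$. Use fresh estimators for each draw, and form
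$$\hat\Phi(x)=\sum_{j=1}^J\frac1{N_j}\sum_{B\text{ drawn at level }j}\frac{\hat\varphi_{B,j}(x)-\hat\varphi_{B,j-1}(x)}{W_B}.$$
The agents in $A$ adopt a maximizer of $\hat\Phi$.

**(3) Assignment of the followers.** Each follower runs ML on its block, with only its own variable free.

**The growth solver ($r\ge3$)** also has three phases.

**(1) Ordering.** Each agent draws an independent uniform time $t_v\in[0,1]$. Let $S_t=\{v:t_v\le t\}$ and $t_0=k^{2-r}$.

**(2) Seed assignment.** The agents in $S_{t_0}$ run ML on the functions whose scopes lie in $S_{t_0}$.

**(3) Assignment propagation.** The other agents act in order of their times. Agent $v$ runs ML on the functions with $v\in e\subseteq S_{t_v}$, with only $x_v$ free.

## 6. Theoretical analysis

Section 6.1 constructs the hard problems. Each of the following four subsections ends with one theorem.

### 6.1 Hard problems based on tables

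In the lower bounds, $k\ge2$ is any integer. Split $[0,1]$ into $k$ equal intervals, called labels. For a function $e$, select some *active* variables and a table $g_e$ with an entry in $\{0,1\}$ for each combination $z$ of their labels. On the cell $z$, set
$$f_e(x)=L_e\,g_e(z)\operatorname{dist}_\infty(x,\text{boundary of the cell}),$$
where the distance is taken in the active variables. This function is $L_e$-Lipschitz. Functions without a table are set to zero.

A sample can be simulated by querying one table entry. If $x$ has labels $z$, then $F(x)\le\frac1{2k}\sum_eL_eg_e(z)$, with equality at the centre of the cell. Hence a solver with output labels $\hat z$ has regret at least
$$\frac1{2k}\Big(\max_z\sum_eL_eg_e(z)-\sum_eL_eg_e(\hat z)\Big).\tag{1}$$
The same bracket without the weights $L_e$ is called the *loss*.

We often combine independent random *pieces* that have disjoint functions and disjoint active variables. A solver then yields an algorithm for each piece, which generates the other pieces itself. The expected numbers of queries add up over the pieces, and so do the losses.

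**Lemma 2.** Consider $p$ disjoint families of functions, each with total Lipschitz constant $w/p$. Suppose that the functions in each family share $r'$ variables, and that these $p$ sets of variables are disjoint. If $\delta\le w/128$, every solver needs at least $cp(w/\delta)^{r'}$ samples.

*Proof.* Let $k=\lfloor w/(32\delta)\rfloor\ge4$. Give all functions of a family the same table, containing a single one at a uniform position.

Consider an algorithm that makes at most $k^{r'}/16$ queries to this table in expectation. It exceeds $k^{r'}/4$ queries with probability at most $1/4$. It finds the one within that many queries with probability at most $1/4$. It guesses the position without finding it with probability at most $1/4$. So it fails with probability at least $1/4$.

With at most $pk^{r'}/32$ samples, this applies to at least half of the families. By (1), the regret is then at least $w/(16k)>\delta$. ∎

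**Definition 4.** A *planted piece* has $n'$ active variables, $m'$ tables and a bias $\theta\le1/2$ with $\theta^2\ge128(n'/m')\ln k$. Draw labels $y\in[k]^{n'}$ uniformly. Given $y$, all entries are independent. The *planted* entry $g_e(y)$ of each table equals one with probability $(1+\theta)/2$. Every other entry equals one with probability $1/2$.

**Lemma 3.** If the output selects the planted entry in at most $3m'/4$ tables in expectation, the expected loss is at least $\theta m'/16$.

*Proof.* Given $y$, the sum $\sum_eg_e(z)$ has mean $m'/2+\theta a(z)/2$, where $a(z)$ counts the planted entries selected by $z$. By (F2), the largest excess over the mean has expectation at most $\sqrt{m'n'\ln k/2}\le\theta m'/16$. Comparing the output with $y$ gives an expected loss of at least $\theta m'/8-\theta m'/16$. ∎

**Lemma 4.** Suppose that $p$ agents each own $d\ge1$ of their functions, and that no function has two owners. Suppose that the owned functions have equal Lipschitz constants, with sum at least $1/2$. Then every solver needs at least $cp\min\{\sqrt{d/\beta}/\delta,\ \delta^{-2}\}$ samples.

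*Proof.* If $d<512\beta$, apply Lemma 2 with $r'=1$. Otherwise let
$$\theta=\max\{\sqrt{128\beta/d},\ 2048\delta\},\qquad k=\lfloor\theta/(256\delta)\rfloor,$$
so that $\theta\le1/2$ and $8\le k\le1/\delta$. Give each owner a planted piece with $d$ tables, in which only its own variable is active.

We use the bandit argument of Auer, Cesa-Bianchi, Freund, and Schapire (2002). An algorithm with at most $k/(32\theta^2)$ expected queries exceeds $q=k/(8\theta^2)$ queries with probability at most $1/4$. Stop it at that point. Let $P_0$ be the law of its run when all entries are fair, and $P_y$ the law when $y$ is planted.

One planted entry contributes $-\frac12\ln(1-\theta^2)\le\theta^2$ to the Kullback–Leibler divergence. The average of $\mathrm{KL}(P_0\|P_y)$ over $y$ is therefore at most $q\theta^2/k=1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$. The original algorithm thus outputs $y$ with probability at most $1/k+1/4+1/4\le3/4$, and Lemma 3 applies.

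With at most $pk/(64\theta^2)$ samples, at least half of the pieces have expected loss at least $\theta d/16$. The regret is then at least $\theta/(128k)>\delta$. Finally, $k/\theta^2\ge c/(\theta\delta)$. ∎

By Hall's theorem, agents of degree at least $d$ can simultaneously own $\lfloor d/r\rfloor$ functions each. Indeed, any $p$ of them meet at least $pd/r$ scopes.

### 6.2 Deterministic and non-adaptive solvers

**Lemma 5.** Suppose that a set $U\subseteq V$ satisfies, for all labelings $z$ and $y$,
$$\sum_eL_e\mathbf 1[z=y\text{ on }e]\le\frac1{|U|}\sum_{v\in U}\mathbf 1[z_v=y_v].$$
Then every non-adaptive solver needs at least $c|U|\delta^{-r}$ samples.

*Proof.* Draw $y$ uniformly, and let $g_e(z)=\mathbf 1[z=y\text{ on }e]$. Let $q_v$ be the expected number of queries to tables that contain $v$. The probability that one of them returns a one is at most $q_vk^{-r}$. If none does, the output is the same as when these tables are zero, and that output is independent of $y_v$. Therefore
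$$\mathbb P(\hat z_v=y_v)\le q_vk^{-r}+1/k .$$
With at most $|U|k^r/(4r)$ samples, the average of this bound over $U$ is at most $3/4$. By (1), the regret is at least $1/(8k)$. Take $k=\lfloor1/(16\delta)\rfloor$. ∎

**Theorem 1.** For every $G$ of arity $r\ge2$,
$$c\,m\delta^{-r}\le N^=_{\det}\le N_{\det}\le C\,m\delta^{-r},\qquad c\,n\delta^{-r}\le N_{\rm non}\le C\,n\delta^{-r}\beta^3 .$$
If $G$ is regular, the second pair of bounds also holds for $N^=_{\rm non}$.

*Proof.* The deterministic upper bound follows by tabulating every function on a grid of spacing at most $\delta$. The randomized upper bound follows from Lemma 1 for $\mathrm{ML}(E)$, with $k$ a sufficiently large power of two of order $1/\delta$.

For the deterministic lower bound, let $k=\lfloor1/(8\delta)\rfloor$. Suppose that a solver makes at most $mk^r/4$ queries when all tables are zero. For uniform $y$, the expected number of tables whose entry at $y$ is neither queried nor selected by the output is at least $m-m/4-mk^{-r}\ge m/2$. Fix a $y$ that attains this bound, and set exactly those entries to one. The run does not change, and the regret is at least $1/(4k)>\delta$.

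For the non-adaptive lower bound, take a minimal subfamily of scopes that covers $V$. It has at least $n/r$ members, each containing an agent that lies in no other member. Divide the Lipschitz constant equally over the subfamily, and let $U$ contain one such agent per member. Lemma 5 applies. If $G$ is regular and $L_e=1/m$, it applies with $U=V$. ∎

### 6.3 Adaptive solvers for binary utility functions

**Lemma 6.** The cover solver has expected regret at most $CJ/k$. Its number of samples is at most
$$4\nu J^4k^2+J^2\sum_v\min\{k\sqrt{d_v},\ k^2\}.$$

*Proof.* Fix $x\in\Gamma^A$. The difference $|\hat\varphi_{B,j}(x)-\varphi_B(x)|$ is at most the rounding error $W_B2^{-j}$ plus the maximum over $y\in\Gamma$ of the error in Lemma 1(a). By (F1),
$$\|\hat\varphi_{B,j}(x)-\varphi_B(x)\|_{\psi_2}\le CJW_B2^{-j}.\tag{2}$$
This also holds for $j=0$, because $|\varphi_B|\le W_B$.

Let $\Phi=\sum_B\varphi_B$. Up to the constant $F(0)$, this is the best grid value of $F$ given $x$. The expectations in $\hat\Phi$ telescope to $\sum_B\mathbb E\hat\varphi_{B,J}$. Hence (2) gives $|\mathbb E\hat\Phi(x)-\Phi(x)|\le CJ/k$.

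By (2), each quotient at level $j$ of $\hat\Phi(x)$ has norm at most $CJ2^{-j}$. This holds conditionally on the drawn block, and thus also unconditionally. The quotients are independent, so
$$\|\hat\Phi(x)-\mathbb E\hat\Phi(x)\|_{\psi_2}^2\le C\sum_j\frac{J^24^{-j}}{N_j}=\frac{CJ}{|A|k^2}.$$
There are $2^{|A|J}$ values of $x$, so (F1) gives $\mathbb E\max_x|\hat\Phi-\Phi|\le CJ/k$. The second phase loses at most twice this amount, plus $1/k$ for rounding. By Lemma 1(c), the followers lose at most $C/k$ in total.

By Lemma 1(b), a block drawn at level $j$ costs at most $2J4^j$ samples. The second phase therefore costs at most $2|A|J^4k^2$. Follower $v$ uses at most $J^2\min\{k\sqrt{d_v},k^2\}$ samples. ∎

**Theorem 2.** For $r=2$ and every $G$,
$$N_{\rm ad}=\tilde\Theta\Big(\frac{\nu}{\delta^2}+\sum_v\min\Big\{\frac{\sqrt{d_v}}\delta,\frac1{\delta^2}\Big\}\Big).$$

*Proof.* The upper bound is Lemma 6 with $k$ of order $\beta/\delta$.

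For the first term of the lower bound, divide the Lipschitz constant equally over a maximum matching and apply Lemma 2 with $r'=2$.

For the second term, group the agents according to $d\le\min\{d_v,\delta^{-2}\}<2d$, where $d$ is a power of two. There are $O(\beta)$ groups, so one group carries a share $c/\beta$ of the sum. If $d\ge2$, its agents can own $d/2$ functions each. If $d=1$, at least half of them can own one function each. Divide the Lipschitz constant equally over the owned functions and apply Lemma 4. ∎

### 6.4 Regular graphs with equal Lipschitz constants

The first lower bound in Theorem 2 places all weight on a matching. We now show that nearly the same bound holds when all edges of a regular graph have equal weight.

The difficulty is that information propagates. Once some planted labels are known, the labels of their neighbours can be searched one variable at a time. The next lemma shows that this process cannot get started when small sets span few edges.

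**Lemma 7.** Consider a planted piece on a simple graph with $n'$ vertices and $m'=\lambda n'$ edges, with one $k\times k$ table per edge. Let $h\ge1$ be an integer and $s$ an even integer with $2\le s\le n'$. Suppose that

- $h\le\lambda/4$ and $\theta^2h\le1$;
- every set of at most $2s$ vertices spans at most $hs/8$ edges;
- $\rho k^2\ge2$, where $\rho=10^{-6}(s/n')^6(h/\lambda)^2$.

Then an algorithm with at most $\rho m'k^2/8$ expected queries has expected loss at least $\theta m'/16$.

*Proof.* Let $Q=\rho m'k^2$, and call a query to a planted entry a *hit*. We claim that an algorithm with at most $Q$ queries makes $m'/2$ or more hits with probability at most $1/4$.

The claim implies the lemma. Stop the given algorithm after $Q/2$ queries, which interrupts it with probability at most $1/4$. If it has finished, query the $m'\le Q/2$ entries selected by its output. With probability at least $1/2$, the original output selects fewer than $m'/2$ planted entries. Lemma 3 then applies.

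To prove the claim, we may assume that the algorithm is deterministic and never repeats a query.

*Step 1: many hits produce many matchings.* Call a vertex *full* once $h$ of its edges have been hit. If fewer than $s$ vertices become full, the number of hits is at most $hs/8+hn'<m'/2$.

Otherwise, let $\tau$ be the first time at which at least $s$ vertices are full. Choose, by a fixed rule, a set $R$ of $s$ full vertices that includes all vertices that were full before $\tau$. Let $\mathcal E_R$ be the event that this set equals $R$.

On $\mathcal E_R$, build a matching of $s/2$ hit edges, each with exactly one endpoint in $R$. At every step, more than $s/2$ vertices of $R$ are unused. The set $R$ and the used vertices together span at most $hs/8$ edges. So there are at least $hs/2-2(hs/8)=hs/4$ choices for the next edge. Thus at least $(hs/4)^{s/2}$ ordered matchings of size $s/2$ consist of hit edges.

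*Step 2: a modified oracle.* Fix $R$. Under the law $P_R$, a hit is answered with bias $\theta$ only if each of its endpoints outside $R$ has had fewer than $h$ earlier hits. All other answers are fair. On $\mathcal E_R$, every hit up to time $\tau$ meets this condition. The event $\mathcal E_R$ therefore has the same probability under $P_R$ as under the true law.

For an ordered matching $\mathcal M$ of size $s/2$, let $\mathcal A_{\mathcal M}$ be the event that all its edges are hit. Step 1 gives
$$\mathbb P(\mathcal E_R)\le(hs/4)^{-s/2}\sum_{\mathcal M}P_R(\mathcal A_{\mathcal M}).\tag{3}$$

*Step 3: comparison with fair answers.* Let $P_0$ be the law under which all answers are fair. Under $P_0$, the labels $y$ are independent of the run.

Fix $\mathcal M$, and let $T$ consist of $R$ and the vertices of $\mathcal M$, so $|T|\le2s$. The event $\mathcal A_{\mathcal M}$ depends only on $y_T$ and the run. Given $y$, the likelihood ratio of the run is
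$$\Lambda(y)=\prod_{i\text{ biased}}(1+\theta\sigma_i),$$
where $\sigma_i=\pm1$ encodes the $i$th answer. The pair consisting of $y_T$ and the run has likelihood ratio $Z$, the average of $\Lambda(y)$ over the labels outside $T$.

Let $y$ and $y'$ agree on $T$, and let $b$ count the queries that are biased under both. Under $P_0$, the process $\Lambda(y)\Lambda(y')(1+\theta^2)^{-b}$ is a martingale with mean one.

A query counted by $b$ either concerns an edge inside $T$, or has an endpoint $v\notin T$ with $y_v=y'_v$. Such a vertex lies outside $R$, so it takes part in at most $h$ biased queries. Hence, for every run,
$$b\le hs/8+h\,|\{v\notin T:y_v=y'_v\}|.$$
Now average over independent choices of $y$ and $y'$ outside $T$. We have $\theta^2h\le1$, and $\rho k^2\ge2$ implies $k\ge4n'/s$. Therefore
$$\mathbb E_0Z^2\le \exp(s/8)\,(1+2/k)^{n'}\le \exp(s).$$
By the Cauchy–Schwarz inequality, $P_R(\mathcal A_{\mathcal M})\le \exp(s/2)\,P_0(\mathcal A_{\mathcal M})^{1/2}$.

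*Step 4: summation.* Let $q_e$ be the number of queries to table $e$. Under $P_0$ and given the run, $\mathcal A_{\mathcal M}$ has probability $\prod_{e\in\mathcal M}q_e/k^2$. Consequently $\sum_{\mathcal M}P_0(\mathcal A_{\mathcal M})\le(\rho m')^{s/2}$.

There are at most $(m')^{s/2}$ ordered matchings. A second application of Cauchy–Schwarz gives
$$\sum_{\mathcal M}P_R(\mathcal A_{\mathcal M})\le \exp(s/2)\,(\rho m'^2)^{s/4}.$$
Insert this in (3) and sum over the at most $(\mathrm en'/s)^s$ sets $R$:
$$\sum_R\mathbb P(\mathcal E_R)\le\big[16\,\mathrm e^6\rho\,(n'/s)^6(\lambda/h)^2\big]^{s/4}\le(0.01)^{s/4}\le\tfrac14 .\qquad∎$$

To apply Lemma 7, we extract subgraphs in which small sets span few edges. Maximizing the ratio used below is a known device in extremal graph theory; see, for example, Tomon (2024).

**Lemma 8.** Let $G$ be a simple $D$-regular graph, let $0<\varepsilon\le1/2$, and put $\kappa=(D/n)^{2\varepsilon}/16$. Then $G$ has vertex-disjoint subgraphs $H_i$, with $n_i$ vertices and $\lambda_in_i$ edges, such that

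- $\sum_in_i\ge n/4$ and $\lambda_i\ge\kappa D$;
- any $t$ vertices of $H_i$ span at most $\lambda_it(t/n_i)^\varepsilon$ edges.

*Proof.* While fewer than $n/4$ vertices have been removed, at least $nD/4$ edges remain. Choose a nonempty set $X$ of remaining vertices that maximizes $e(X)/|X|^{1+\varepsilon}$, where $e(X)$ counts the edges inside $X$. Let $H_i=G[X]$ and remove $X$.

Maximality gives the second property. Comparison with the whole remaining graph gives $\lambda_i\ge(D/4)(n_i/n)^\varepsilon$. Since $G$ is simple, $n_i\ge2\lambda_i$. It follows that $\lambda_i\ge(D/4)(D/4n)^{\varepsilon/(1-\varepsilon)}\ge\kappa D$. ∎

**Theorem 3.** For every $\gamma\in(0,1)$ there is a $c_\gamma>0$ such that every simple $D$-regular graph satisfies
$$N^=_{\rm ad}\ge c_\gamma\,\beta^{-C/\gamma}\,(D/n)^\gamma\,n\,\delta^{-2}.$$

*Proof.* For $D=1$, apply Lemma 2. Assume $D\ge2$, and take $\varepsilon=\gamma/4$ in Lemma 8, so that $\kappa^2=(D/n)^\gamma/256$. Define
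$$\lambda_0=\kappa D,\qquad k_0=\frac{\sqrt{\lambda_0}}{32D\delta},\qquad\omega=(4096\beta)^{1/\varepsilon},\qquad\rho_0=\frac{10^{-6}}{(4\omega)^6(256\beta)^2},\qquad b_0=\frac2{\rho_0}.$$
Since $b_0\le C_\gamma\beta^{C/\gamma}$, it suffices to prove a lower bound $c\kappa^2n\delta^{-2}/b_0^2$. There are three cases.

**Case 1: $k_0<b_0$.** Then $\sqrt D/\delta\ge\sqrt\kappa\,\delta^{-2}/(32b_0)$. Every agent can own $\lfloor D/2\rfloor$ functions, and Lemma 4 gives the bound.

**Case 2: $\lambda_0<b_0\le k_0$.** A maximal matching has at least $n/4$ edges, so its total Lipschitz constant is $w\ge1/(2D)$. Moreover $w/\delta\ge16\sqrt{b_0}\ge128$. Lemma 2 gives at least $cn/(D\delta)^2\ge c\kappa^2n\delta^{-2}/b_0^2$ samples.

**Case 3: $\lambda_0\ge b_0$ and $k_0\ge b_0$.** Let $k=\lfloor k_0\rfloor\le1/\delta$. Place an independent planted piece on each $H_i$, with $\theta_i^2=128\beta/\lambda_i\le1/4$. Let $h_i=\lfloor\lambda_i/(128\beta)\rfloor$, and let $s_i$ be the largest even integer not exceeding $n_i/(2\omega)$.

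We have $h_i\ge\lambda_i/(256\beta)$. Since $n_i\ge2\lambda_0\ge8\omega$, we also have $s_i\ge n_i/(4\omega)$. By Lemma 8, any set of at most $2s_i$ vertices of $H_i$ spans at most $2s_i\lambda_i\omega^{-\varepsilon}\le h_is_i/8$ edges. Thus Lemma 7 applies to every piece, with $\rho\ge\rho_0$.

Suppose that the solver uses at most $\rho_0\lambda_0k^2n/64$ samples in expectation. The pieces that receive more than $\rho_0\lambda_in_ik^2/8$ expected queries then contain at most $n/8$ vertices. The other pieces contain at least $n/8$ vertices, and each has expected loss at least $\theta_i\lambda_in_i/16\ge n_i\sqrt{\lambda_0}/2$.

By (1) with $L_e=2/(nD)$, the regret is at least $\sqrt{\lambda_0}/(16kD)>\delta$. The solver therefore needs more than $\rho_0\lambda_0k^2n/64\ge c\rho_0\kappa^2n\delta^{-2}$ samples. ∎

### 6.5 Adaptive solvers for higher arity

In this subsection $r\ge3$, $G$ is $D$-regular and $K$-spread, and $L_e=1/m$. Again $k=2^J$, and we assume
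$$K\ge rJk^{r+3}.\tag{4}$$
The solver uses only differences of utility values, so we may take $f_e(0)=0$. Then $|f_e|\le1/m$. Put $w=D/m=r/n$.

For $S\subseteq V$, $x\in\Gamma^S$ and any agent $v$, define the best-response value
$$b_v(S,x)=\max_{y\in\Gamma}\sum_{e\ni v,\ e\setminus\{v\}\subseteq S}f_e(x_{e\setminus\{v\}},y).$$
The next lemma shows that this value is, on average, not much smaller outside a random set $S$ than inside it. This holds even if $x$ has been optimized for $S$. Passing to a smaller random subset in its proof follows the subsampling literature cited in Section 2.

**Lemma 9.** Let $t_0\le t<1$, and let $S$ contain each agent independently with probability $t$. Let $x\in\Gamma^S$ depend arbitrarily on $S$, and put $\xi_v=\mathbf 1[v\in S]-t$. Then
$$\mathbb E\sum_v\xi_vb_v(S,x)\le8rt^r\sqrt{1-t}\,/k .$$

*Proof.* Let $\alpha=1/(Jk^2)$. By (4), $\alpha tK\ge rk^3$. For scopes $e,e'\ni v$, write $i=|e\cap e'|-1$. Summing Definition 2 over the nonempty subsets of $e\setminus\{v\}$ gives
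$$\frac1{m^2}\sum_{e,e'\ni v:\ i\ge1}(\alpha t)^{-i}\le w^2\Big[\Big(1+\frac1{\alpha tK}\Big)^{r-1}-1\Big]\le\frac{2w^2}{k^3}.\tag{5}$$
Given $(S,x)$, form $S'$ by keeping each member of $S$ independently with probability $\alpha$. Write $b_v=b_v(S,x)$ and $b'_v=\alpha^{1-r}b_v(S',x_{S'})$.

*Step 1: replacing $b_v$ by $b'_v$.* Fix $S$, $x$ and $y$. The scaled sum inside $b'_v$ is an unbiased estimate of the sum inside $b_v$. Its variance is at most
$$V_v=\frac1{m^2}\sum_{e,e'\ni v:\ i\ge1}\alpha^{-i}\,\mathbf 1[(e\cup e')\setminus\{v\}\subseteq S].$$
There are $k$ values of $y$, so $\mathbb E[\,|b_v-b'_v|\mid S,x]\le\sqrt{kV_v}$.

The variable $V_v$ is independent of $\xi_v$, and (5) gives $\mathbb EV_v\le2w^2t^{2r-2}/k^3$. Since $\mathbb E|\xi_v|=2t(1-t)$,
$$\sum_v\mathbb E\,|\xi_v|\,|b_v-b'_v|\le3rt^r(1-t)/k .$$

*Step 2: bounding the sum with $b'_v$.* We have
$$|b'_v|\le c_v:=\alpha^{1-r}m^{-1}|\{e\ni v:e\setminus\{v\}\subseteq S'\}|.$$
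The variable $c_v$ is independent of the membership of $v$ in $S$ and $S'$. It satisfies $\mathbb Ec_v=wt^{r-1}$ and, by (5), $\mathbb Ec_v^2\le2w^2t^{2r-2}$.

Write $\xi_v=\mu_v+\zeta_v$, where $\mu_v=\mathbb E[\xi_v\mid S']$. The variable $\mu_v$ has mean zero. It equals $1-t$ when $v\in S'$ and is nonpositive otherwise. Hence $\mathbb E|\mu_v|=2\alpha t(1-t)$, and
$$\mathbb E\sum_v\mu_vb'_v\le2\alpha rt^r(1-t).$$

Given $S'$, the $\zeta_v$ are independent and centered, and the vector $(b'_v)$ has at most $k^{|S'|}$ possible values. Apply (F3) conditionally on $S'$, and then the Cauchy–Schwarz inequality. With $\mathbb E|S'|=\alpha tn$ and $\mathbb E\zeta_v^2\le t(1-t)$, this yields
$$\mathbb E\sum_v\zeta_vb'_v\le2\big(\alpha tn\ln k\cdot2nw^2t^{2r-2}\cdot t(1-t)\big)^{1/2}\le3rt^r\sqrt{1-t}\,/k .$$
Adding the three bounds proves the lemma. ∎

**Theorem 4.** Let $r\ge3$, and let $G$ be regular and $\delta^{-r-4}$-spread. Then
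$$N^=_{\rm ad}=\tilde\Theta(n\delta^{-2}),\qquad\text{whereas}\qquad N^=_{\rm non}=\tilde\Theta(n\delta^{-r}).$$

*Proof.* The second statement is part of Theorem 1. The spread condition forces $D\ge\delta^{-r-4}$. Every agent can own $\lfloor D/r\rfloor$ functions, so Lemma 4 gives the adaptive lower bound.

For the upper bound, run the growth solver with $k$ a sufficiently large power of two of order $\beta/\delta$. Condition (4) holds because $\delta$ is small. By Lemma 1(b), the seed uses at most $t_0nJ^3k^r=nJ^3k^2$ samples in expectation. Every other agent uses at most $J^2k^2$.

Let $\hat x$ be the output, and put
$$U(t)=\mathbb E\sum_{e\subseteq S_t}f_e(\hat x).$$
Each scope lies in the seed with probability $t_0^r$. Comparison with a fixed maximizer of $F$ and Lemma 1(c) give $U(t_0)\ge t_0^r(\max F-C/k)$.

Now let $t>t_0$, and write $b_v=b_v(S_t,\hat x)$. The run before time $t$ has the same law given $t_v=t$ as given $t_v>t$. The functions that $v$ completes at time $t$ have expected total Lipschitz constant $wt^{r-1}$.

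The function $U$ is absolutely continuous, and its derivative is the sum over $v$ of the expected utility that $v$ adds given $t_v=t$. By Lemma 1(c), for almost every $t$,
$$U'(t)\ge\frac1{1-t}\,\mathbb E\sum_{v\notin S_t}b_v-\frac{Ct^{r-1}}k .$$
On the other hand, every scope inside $S_t$ is counted by $r$ agents, and a best response is at least as good as $\hat x_v$. Thus $rU(t)\le\mathbb E\sum_{v\in S_t}b_v$. Combining the two inequalities with Lemma 9 gives
$$U'(t)-\frac rtU(t)\ge-\frac{\mathbb E\sum_v\xi_vb_v}{t(1-t)}-\frac{Ct^{r-1}}k\ge-\frac{Ct^{r-1}}{k\sqrt{1-t}} .$$
Divide by $t^r$ and integrate from $t_0$ to $1$:
$$U(1)\ge\frac{U(t_0)}{t_0^r}-\frac Ck\int_{t_0}^1\frac{dt}{t\sqrt{1-t}}\ge\max F-\frac Ck\Big(1+\ln\frac4{t_0}\Big).$$
Since $U(1)=\mathbb EF(\hat x)$, the expected regret is at most $CJ/k\le\delta$. ∎

### 6.6 Summary

Three networks with equal Lipschitz constants illustrate the theorems. Logarithmic factors are omitted.

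- **Star.** The minimal cover in the proof of Theorem 1 is the whole star, so deterministic and non-adaptive solvers both need $n\delta^{-2}$ samples. The cover solver uses only $\delta^{-2}+n\delta^{-1}$.
- **Complete graph.** Deterministic solvers need $n^2\delta^{-2}$ samples. Random non-adaptive sampling needs $n\delta^{-2}$, and by Theorem 3 adaptivity cannot improve on this.
- **Complete hypergraph, with $r\ge3$ and $n\ge r\delta^{-r-4}$.** The three classes of solvers need $n^r\delta^{-r}$, $n\delta^{-r}$ and $n\delta^{-2}$ samples, respectively.

With a fixed tie-breaking rule, D-Bay is deterministic. By Theorem 1, no choice of kernel or deterministic acquisition rule gives it a better worst-case order than tabulating each utility function. This does not conflict with its advantage on the random instances of Fransman et al. (2020).

## 7. Conclusions

For sums of Lipschitz utility functions with the least favourable constants, the sample complexity has been determined up to logarithmic factors. Deterministic solvers pay a grid for every utility function, and randomized non-adaptive solvers pay a grid for every agent. In the binary case, adaptive solvers pay a grid for every edge of a maximum matching, plus a one-dimensional search for every agent. With equal constants on regular, sufficiently spread networks, adaptive solvers pay $\tilde\Theta(\delta^{-2})$ samples per agent for every fixed arity.

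Several questions remain open. We have not determined the adaptive complexity for prescribed Lipschitz constants on irregular graphs, or for general hypergraphs. We do not know whether the factor $(D/n)^\gamma$ in Theorem 3 can be removed. Theorem 4 needs some condition on $G$, since disjoint scopes require order $n\delta^{-r}$ samples by Lemma 2, but the exponent $r+4$ has not been optimized. Finally, the trade-off between samples, computation and communication is left for future work.

## References

Alon, N., Fernandez de la Vega, W., Kannan, R., & Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences, 67*(2).

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing, 32*(1).

Bachoc, F., Cesari, T., & Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.

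Barak, B., Hardt, M., Holenstein, T., & Steurer, D. (2011). Subsampling mathematical relaxations and average-case complexity. In *SODA*.

Bernasconi, M., Castiglioni, M., Celli, A., Farina, G., & Malavolta, G. (2026). A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Fransman, J., Sijs, J., Dol, H., Theunissen, E., & De Schutter, B. (2020). Distributed Bayesian: a continuous Distributed Constraint Optimization Problem solver. arXiv:2002.03252.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research, 56*(3).

Giles, M. B., & Goda, T. (2019). Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Statistics and Computing, 29*.

Goldreich, O., Goldwasser, S., & Ron, D. (1998). Property testing and its connection to learning and approximation. *Journal of the ACM, 45*(4).

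He, S. (2026). Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682.

Heinrich, S. (2024). Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100.

Heinrich, S., & Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. *Journal of Complexity, 15*(3).

Hoang, K. D., Yeoh, W., Yokoo, M., & Rabinovich, Z. (2020). New algorithms for continuous distributed constraint optimization problems. In *AAMAS*.

Huleihel, W., Mazumdar, A., & Pal, S. (2021). Random subgraph detection using queries. arXiv:2110.00744.

Mathieu, C., & Schudy, W. (2008). Yet another algorithm for dense max cut: go greedy. In *SODA*.

Nemirovsky, A. S., & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.

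Petcu, A., & Faltings, B. (2005). A scalable method for multiagent constraint optimization. In *IJCAI*.

Rácz, M. Z., & Schiffer, B. (2020). Finding a planted clique by adaptive probing. *ALEA, 17*.

Stranders, R., Farinelli, A., Rogers, A., & Jennings, N. R. (2009). Decentralised coordination of continuously valued control parameters using the max-sum algorithm. In *AAMAS*.

Tomon, I. (2024). Robust (rainbow) subdivisions and simplicial cycles. *Advances in Combinatorics*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yaroslavtsev, G. (2014). Going for speed: sublinear algorithms for dense r-CSPs. arXiv:1407.7887.

Zhao, R. (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
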